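# Two Graphs Suffice: A Short Proof of the Depth Lower Bound for Discovering Structural Hole Spanners

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural Hole Spanners (SHSs) are the nodes that link separate parts of a network, formalized here as the $k$ nodes of highest betweenness centrality. Goel, Shen, Tian and Guo showed that their graph neural network GraphSHS, at constant width, needs depth $\Omega(\sqrt n/\log n)$ to discover the SHSs of $n$-node graphs. Their proof is a reduction to a shortest-path lower bound from distributed computing. We give a self-contained proof that compares two graphs, a path and a cycle with one or two leaves. It yields the stronger bound $n/2-2$ for every $k\le n-3$, even with unlimited width and unique node identifiers. A small variation gives a linear bound for the two remaining nontrivial values of $k$. Separately, we show that constant-width models need depth $\Omega(n/\log^2 n)$ already on graphs of diameter three.

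## 1. INTRODUCTION

In many networks, most of the traffic between groups passes through a few nodes. Burt (1992) explained the advantage of such positions in the *theory of structural holes*, and their occupants are called ***Structural Hole Spanners*** (Lou and Tang, 2013). Goel et al. (2023) identify SHSs with the nodes of highest Betweenness Centrality (BC) and train a message-passing Graph Neural Network (GNN), GraphSHS, to recognize them. Their main theorem (Theorem 2 of that paper) states that a constant-width GraphSHS that solves this problem must have $\Omega(\sqrt n/\log n)$ layers.

**Challenges:** The existing proof leaves two things to be desired.

1. **It rests on a long chain of results.** It reduces the shortest $s$-$t$ path problem to SHS discovery and invokes Corollary 4.3 of Loukas (2020). That corollary translates GNNs into distributed algorithms and invokes Das Sarma et al. (2012), who in turn use a simulation theorem and two-party communication lower bounds.
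2. **It depends on the width.** The chain counts transmitted bits, so the bound weakens as the embeddings become wider or more precise.

*In this paper, we prove the theorem directly from the definitions.* The middle node of a path has the highest BC. On an even cycle with a leaf attached, the node opposite the leaf has the lowest BC of all cycle nodes. A shallow GNN cannot tell these two situations apart.

Our contributions are as follows.

- **Short proof.** Theorem 1 gives depth at least $n/2-2$, with no assumption on width or precision and no external result. It is by itself a complete proof of the theorem of Goel et al.
- **Every number of SHSs.** Theorem 2 extends the linear bound from $k\le n-3$ to all $k\le n-1$.
- **Small diameter.** The earlier theorem makes no claim about diameter, but its proof draws on graphs of logarithmic diameter. Theorem 3 shows that this feature can also be obtained by elementary means, with diameter three and a larger bound.

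**Organization.** Section 2 covers earlier work, and Section 3 fixes the model and the problem. Section 4 contains the proofs, and Section 5 concludes.

## 2. RELATED WORK

The relevant lower bounds are either communication based or locality based. Table 1 compares the closest ones with ours.

**Table 1: Summary of lower bounds on depth or rounds ($D$ is the diameter).**

| Reference | Task | Restriction | Bound | Proof uses |
|---|---|---|---|---|
| Hua et al. (2016) | BC values | $O(\log n)$-bit messages | $\Omega(D+n/\log n)$ | Communication complexity |
| Loukas (2020) | Shortest path | Constant width | $\Omega(\sqrt n/\log n)$ | Das Sarma et al. (2012) |
| Goel et al. (2023) | SHS labels | Constant width | $\Omega(\sqrt n/\log n)$ | Loukas (2020) |
| Theorem 1 | SHS labels | None | $n/2-2$ | Two explicit graphs |
| Theorem 3 | SHS labels, $D=3$ | Constant width | $\Omega(n/\log^2 n)$ | Pigeonhole, Chebyshev's estimate |

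### 2.1 Communication based Bounds

Das Sarma et al. (2012) proved round lower bounds for distributed algorithms with short messages. Loukas (2020) converted these into trade-offs between the depth and width of GNNs. Goel et al. (2023) attached many leaves to $s$ and $t$, so that nodes of high BC reveal a shortest $s$-$t$ path. The same argument appears in Goel (2023), and we know of no other proof of their theorem. We borrow from it the idea of using leaves to shift BC.

Hua et al. (2016) bounded the number of rounds needed to compute BC values. SHS discovery asks for only one bit per node, so their statement does not directly apply. Sami and Twigg (2008) bounded the cost of ranking nodes by stationary probability, by encoding a comparison of two long numbers. Theorem 3 follows the same plan for BC, using the standard fooling-set method (Kushilevitz and Nisan, 1997). Its use of primes to produce many distinct sums of unit fractions is classical; see Bleicher and Erdős (1975).

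### 2.2 Locality based Bounds

A node that communicates for $L$ rounds learns nothing from beyond distance $L$. Proving lower bounds with graphs that look alike near one node is a standard technique, notably in the work of Linial (1992). In the GNN literature the limitation is known as under-reaching (Alon and Yahav, 2021). Theorems 1 and 2 apply this technique, and our contribution there is the choice of graphs.

## 3. PRELIMINARIES AND PROBLEM DEFINITION

### 3.1 Preliminaries

***Notations.*** Graphs are connected, undirected and unweighted, with node set $\{1,\dots,n\}$. These numbers serve as unique identifiers. We write $N(i)$ for the set of neighbors of $i$.

**Definition 1. Betweenness Centrality** (Freeman, 1977). Let $\sigma_{st}$ count the shortest $s$-$t$ paths, and let $\sigma_{st}(v)$ count those having $v$ as an interior node. Then
$$BC(v)=\sum_{\{s,t\}}\frac{\sigma_{st}(v)}{\sigma_{st}},$$
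where the sum is over pairs of distinct nodes. We call each term the *contribution* of the pair to $v$. Using ordered pairs would double all scores and change no ranking.

**Definition 2. $r$-ego network.** This is the subgraph induced by the nodes within distance $r$ of a given node, with their identifiers retained.

***Message-passing models.*** A model of depth $L$ starts from embeddings $h^{(0)}(i)$, each a function of $i$ and its $1$-ego network. For $l=1,\dots,L$ it computes
$$h^{(l)}(i)=F_l\Big(i,\;h^{(l-1)}(i),\;\big\{(j,h^{(l-1)}(j)):j\in N(i)\big\}\Big).\tag{1}$$
It then labels $i$ as *SHS* or *normal* according to a function of $i$ and $h^{(L)}(i)$. All these functions are arbitrary and may depend on $n$ and $k$.

GraphSHS is a special case, for every width and choice of weights. Its input features (effective size, efficiency and degree) come from the $1$-ego network. Each layer applies a linear map and a ReLU to the node's embedding concatenated with the mean of its neighbors' embeddings. A softmax at each node gives the label.

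***Locality.*** The embedding $h^{(l)}(v)$ is determined by $v$ and its $(l+1)$-ego network. For $l=0$ this is the definition. For $l\ge1$, that network determines $N(v)$ and the $l$-ego networks of $v$ and its neighbors, so the claim follows from (1) by induction. Hence

> **(Locality)** If $v$ has the same $(L+1)$-ego network in two $n$-node graphs, it receives the same label in both.

### 3.2 Problem Definition

**Problem 1: Discover the top-$k$ SHSs.**

***Input:*** A graph on $n$ nodes and an integer $k$ with $1\le k\le n-1$.

***Goal:*** Label $k$ nodes as SHS, so that no normal node has strictly higher BC than an SHS.

Ties may be broken in any way. We use only two consequences of correctness: some node of maximum BC is labelled SHS, and a node with strictly lower BC than $k$ others is labelled normal.

## 4. PROPOSED PROOF

We first prove the main theorem. Sections 4.2 and 4.3 are extensions, and the main proof does not depend on them.

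### 4.1 Depth Lower Bound

```
G :   o---o---o---o---v---o---o---o---o

                o---o---o
               /         \
G':           v           c---o
               \         /
                o---o---o
```

**Figure 1: The two graphs for $n=9$. Node $v$ has the same $3$-ego network in both. It ranks first by BC in $G$ and eighth in $G'$.**

**Theorem 1.** *Let $1\le k\le n-3$. A message-passing model that solves Problem 1 on all $n$-node graphs has depth $L\ge n/2-2$. In particular, GraphSHS needs depth $\Omega(n)$, and hence $\Omega(\sqrt n/\log n)$, at any width.*

**Proof.** Suppose instead that $n\ge 2L+5$. Let $G$ be the path $1,2,\dots,n$. Here $BC(i)=(i-1)(n-i)$ is largest exactly at the one or two middle nodes, so the model labels a middle node $v$ as SHS.

Let $G'$ consist of an even cycle through $v$, of length $n-1$ or $n-2$, with the remaining one or two nodes attached as leaves to the node $c$ opposite $v$ (Figure 1). The cycle has length at least $2L+4$. In both graphs, the $(L+1)$-ego network of $v$ is therefore a path on $2L+3$ nodes centered at $v$. Number the nodes of $G'$ so that these two paths coincide. By locality, $v$ is labelled SHS in $G'$ too.

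Now compare $v$ with the other cycle nodes of $G'$.

1. The pairs of cycle nodes contribute the same total to every cycle node, by rotational symmetry.
2. The pairs containing a leaf contribute nothing to $v$. A shortest path from a leaf enters the cycle at $c$, and cannot continue past $v$, the cycle node farthest from $c$.
3. The pair formed by a leaf and $v$ contributes a positive amount to every other cycle node, since both halves of the cycle are shortest paths from $c$ to $v$.

So at least $n-3\ge k$ nodes have strictly higher BC than $v$, and the label of $v$ in $G'$ is wrong. ∎

### 4.2 Extension to Every Number of SHSs

To cover $k=n-2$ and $k=n-1$ as well, we replace the leaves by a second, longer cycle.

**Theorem 2.** *Let $1\le k\le n-1$. A message-passing model that solves Problem 1 on all $n$-node graphs has depth $L>n/4-2$.*

**Proof.** Suppose that $n\ge4L+8$, and take $G$ and $v$ as before. Let $G'$ consist of a cycle $C$ of length $2L+4$ through $v$ and a cycle $C'$ of length $n-2L-3>|C|$. The two cycles share only the node $c$ opposite $v$ on $C$. With the nodes numbered as before, locality shows that $v$ is labelled SHS in $G'$.

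Let $\beta_q$ be the BC of a node in the $q$-cycle. A pair at distance $d$ contributes $d-1$ in total over all nodes, so by symmetry
$$2\beta_q=\sum_{j=1}^{q-1}\big(\min(j,q-j)-1\big).$$
Passing from $q$ to $q+1$ increases this sum by $\lceil q/2\rceil-1$, which is positive for $q\ge3$.

Observations 1–3 above apply to $C$, with the nodes outside $C$ in place of the leaves. They show that $BC(v)=\beta_{|C|}$ and that every other node of $C$ has higher BC. Every node of $C'$ receives $\beta_{|C'|}>\beta_{|C|}$ from the pairs within $C'$ alone. Thus all $n-1\ge k$ other nodes have higher BC than $v$, a contradiction. ∎

### 4.3 Extension to Networks of Diameter Three

On graphs of small diameter, a model of unlimited width can collect the whole graph in a few layers. A lower bound must then restrict the width. As in Loukas (2020), an embedding of width $w$ consists of $b=O(w\log n)$ bits.

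Let $\pi(x)$ be the number of primes up to $x$. We use Chebyshev's estimate: there is a constant $\gamma>0$ with $\pi(x)\ge\gamma x/\log x$ for all $x\ge2$ (Hardy and Wright, 1979, Theorem 7).

**Theorem 3.** *Let $n\ge12$ be even and let $k=1$. If a model of depth $L$ with $b$-bit embeddings solves Problem 1 on all $n$-node graphs of diameter three, then*
$$2b(L+1)\ge\pi(n/6).$$
*At constant width, therefore, $L=\Omega(n/\log^2 n)$.*

**Proof.** *Construction.* Put $M=n/2$ and $q=\lfloor n/6\rfloor$, and let $P$ be the set of primes up to $q$. For each $p\in P$, fix two nodes $s_p,t_p\in\{q+1,\dots,M\}$, all distinct. This is possible because $3q\le M$. For $S\subseteq P$, let $H_S$ be the graph on $\{1,\dots,M\}$ with the following edges:

- node $1$, the *hub*, is adjacent to all other nodes;
- $s_p$ and $t_p$ are both adjacent to $1,\dots,p$;
- $s_p$ and $t_p$ are adjacent to each other exactly when $p\notin S$.

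Form $G_{S,T}$ from $H_S$ and a copy of $H_T$ with identifiers shifted by $M$, by joining the hubs $u=1$ and $u'=M+1$. This graph has diameter three.

*Centralities.* Pairs with one node in each half contribute $M(M-1)$ in total to each hub, and nothing to any other node. A non-hub node thus has BC at most $\binom M2<M(M-1)$, so the SHS is a hub.

A nonadjacent pair within one half is at distance two. It contributes the reciprocal of its number of common neighbors to the hub of that half. For the pair $\{s_p,t_p\}$ this is $1/p$. Since $s_p$ and $t_p$ have the same other neighbors, the edge $s_pt_p$ lies on no shortest path between any other pair. Hence
$$BC(u)=K+f(S),\qquad BC(u')=K+f(T),\qquad f(S)=\sum_{p\in S}\frac1p,$$
where $K$ does not depend on $S$ or $T$.

The map $f$ is injective. Indeed, if $p$ lies in exactly one of $S$ and $T$, then the integer $(f(S)-f(T))\prod_{p'\in P}p'$ is not divisible by $p$. So for $S\ne T$, node $u$ is the SHS in exactly one of $G_{S,T}$ and $G_{T,S}$.

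*Counting.* Let $R(S)$ list the embeddings of both hubs at layers $0,\dots,L$ when the model runs on $G_{S,S}$. This list has $2b(L+1)$ bits. Suppose that $R(S)=R(T)$ with $S\ne T$.

On $G_{S,T}$, the first half then has the same embeddings as on $G_{S,S}$, and the second half the same as on $G_{T,T}$. At layer $0$ this holds because the $1$-ego networks agree. It passes to each next layer by (1): the only outside neighbor of either half is the other hub, whose embeddings agree in $R(S)$ and $R(T)$. The same holds with $S$ and $T$ exchanged.

Consequently $h^{(L)}(u)$ is the same on $G_{S,T}$, $G_{S,S}$, $G_{T,T}$ and $G_{T,S}$. So $u$ has the same label on $G_{S,T}$ and $G_{T,S}$, which is impossible. The $2^{|P|}$ lists $R(S)$ are therefore distinct, and $2b(L+1)\ge|P|=\pi(n/6)$. ∎

### 4.4 Discussion

The linear order in Theorems 1 and 2 is optimal for the models of Section 3.1. If each node forwards every edge it knows, all nodes know the graph after $n-1$ layers. They can then select the same $k$ SHSs, breaking ties by identifier.

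Like the theorem of Goel et al., our results concern exact answers in the worst case, with each label computed at its own node. They are consistent with the good empirical accuracy reported for a four-layer GraphSHS.

## 5. CONCLUSION

The depth lower bound for SHS discovery follows from one node that cannot tell the middle of a path from the far side of a cycle. This argument needs no distributed-computing machinery, removes the width assumption, and raises the bound from $\Omega(\sqrt n/\log n)$ to $\Omega(n)$. At constant width, a separate counting argument gives a nearly linear bound at diameter three. That argument relies on very small differences in BC, and we leave open whether an equally simple one works for approximate rankings.
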